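\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bPi}{\bm{\Pi}}
\newcommand{\bLam}{\bm{\Lambda}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ext}{ext}
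\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\thull}{thull}

\begin{document}

\title{Polytopic Matrix Factorization: Tangent Hulls and a Short Proof of Identifiability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Polytopic Matrix Factorization (PMF) seeks latent vectors in a known polytope from their images under an unknown linear map. Tatli and Erdogan showed that, for sufficiently scattered samples, determinant maximization identifies the factors exactly when every linear symmetry of the polytope is a signed permutation. We give a short, self-contained proof of this theorem. Under sufficient scattering, the polytope is the \emph{tangent hull} of the samples: the intersection of the half-spaces that contain them and are tangent to the maximum volume inscribed ellipsoid. An optimal transformation preserves this ellipsoid, so it commutes with the hull and maps the polytope into itself. This one line replaces the polar domain analysis of the original proof. Neither John's theorem nor the uniqueness of the ellipsoid is assumed. We also make explicit two conventions on which the ``only if'' part of the theorem rests, and show that it fails without either one.
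\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{} matrix can be written as a product in many ways, so recovering its factors requires prior information. In Polytopic Matrix Factorization (PMF), introduced by Tatli and Erdogan \cite{TE,TEconf}, the columns of the right factor are known to lie in a polytope $\Pcal$. The determinant maximization (Det-Max) criterion selects the factorization in which these columns are most widely spread.

The main result of that framework \cite[Theorem 6]{TE} concerns latent vectors that are \emph{sufficiently scattered} around the maximum volume inscribed ellipsoid (MVIE) of $\Pcal$. It states that Det-Max recovers them, up to the order and signs of their components, if and only if all linear symmetries of $\Pcal$ are signed permutations. Bozkurt and Erdogan \cite{BE} later reduced the testing of this symmetry condition to graph automorphism. Vu Thanh and Gillis studied polytopic constraints on both factors \cite{VG23}, and invoked the theorem for maximum-volume nonnegative factorization \cite{VG26}.

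The only proof for general polytopes that we know of is the one in \cite{TEconf} and \cite[Appendix C]{TE}. It first quotes the uniqueness of the MVIE to show that an optimal transformation preserves this ellipsoid and fixes its center. It then carries the transformation to the polar domain, with a lemma on polars of transformed sets that is applied three times. There it tracks the ellipsoid, its boundary and the sample hull, counts the vertices of the polar polytope, and finally dualizes back.

By contrast, if the samples include all vertices of $\Pcal$, the proof is immediate, because linear maps commute with convex hulls. This raises a question: \textit{Can the argument for vertex inclusion handle sufficiently scattered samples as well?} We show that it can, once the convex hull is replaced by a hull built only from half-spaces tangent to the MVIE.

Several ingredients come from earlier work. The reduction to a square matrix and the observation that an optimal matrix preserves the MVIE are from \cite{TE}, which also describes its scattering condition informally in terms of tangency. We prove that observation by the classical averaging of two ellipsoids, familiar from uniqueness proofs for the MVIE \cite{DLL,Howard}. For simplices, Lin \textit{et al.} established identifiability without vertex samples \cite{Lin15}, and then recovered the simplex from the contact points of the data hull and its MVIE \cite{Lin18}. The latter result is the closest precursor of Lemma~\ref{lem:hull}. Bodies cut out by tangent half-spaces are also classical; see the tangential bodies in \cite[Section 2.2]{Schneider}.

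The contributions of this article are the following:
\begin{itemize}
\item We express sufficient scattering through a hull operation, which reduces the polar domain part of the original proof to the single line (\ref{eq:key}).
\item We prove the theorem from elementary convexity and the inequality $(1+\lambda)/2\ge\sqrt{\lambda}$. Polar sets appear only in reading the hypothesis.
\item We identify two tacit conventions in the ``only if'' part and show that both are needed.
\end{itemize}

Section~\ref{sec:problem} recalls the PMF problem and introduces the tangent hull. Section~\ref{sec:special} treats vertex inclusion, and Section~\ref{sec:general} proves the general theorem. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} concludes. Table~\ref{tab:notation} lists the notation. A matrix in the argument of a hull stands for the set of its columns.

\begin{table}[ht]
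\renewcommand{\arraystretch}{1.2}
\caption{Notation}
\label{tab:notation}
\centering
\begin{tabular}{|c|c|}
\hline
Notation & Meaning\\
\hline\hline
$\be_k$, $\Ball_p$ & $k$th coordinate vector, unit ball of the $\ell_p$ norm\\ \hline
$\conv$, $\ext$, $\bd$ & convex hull, vertex set, boundary\\ \hline
$\bA(\Xcal)$ & $\{\bA\bx \mid \bx\in\Xcal\}$\\ \hline
$\Xcal^{*,\bg}$ & polar set $\{\ba \mid \langle\ba,\bx-\bg\rangle\le 1\ \ \forall\bx\in\Xcal\}$\\ \hline
$\Gcal(\Pcal)$ & linear symmetries $\{\bA\in\R^{r\times r} \mid \bA(\Pcal)=\Pcal\}$\\ \hline
\end{tabular}
\end{table}

\section{Polytopic Matrix Factorization Problem}
\label{sec:problem}
The model, the criterion and the scattering condition in this section are those of \cite{TE}.

\subsection{Data Model}
Let $\Pcal\subset\R^r$ be a convex polytope. We assume that it has nonempty interior, as the definition of its MVIE requires. The input matrix is
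\begin{equation}
\bY=\bH_g\bS_g, \label{eq:model}
\end{equation}
where $\bH_g\in\R^{M\times r}$ has rank $r$ and the columns of $\bS_g\in\R^{r\times N}$ lie in $\Pcal$. A factorization $\bY=\bH\bS$ is regarded as correct if
\begin{equation}
\bH=\bH_g(\bD\bPi)^{-1},\qquad \bS=\bD\bPi\bS_g \label{eq:desired}
\end{equation}
for a permutation matrix $\bPi$ and a diagonal matrix $\bD$. We take the diagonal entries of $\bD$ to be $\pm1$ and call $\bD\bPi$ a \emph{signed permutation}. Section~\ref{sec:conventions} covers arbitrary nonsingular $\bD$.

\subsection{The Det-Max Criterion}
The factors are estimated by solving
\begin{equation}
\begin{aligned}
\underset{\bH\in\R^{M\times r},\,\bS\in\R^{r\times N}}{\text{maximize}}\quad & \det(\bS\bS^T)\\
\text{subject to}\qquad & \bY=\bH\bS,\quad \conv(\bS)\subseteq\Pcal.
\end{aligned}
\label{eq:detmax}
\end{equation}

\begin{definition}
\textit{Identifiable Setting}: The model (\ref{eq:model}) is Det-Max identifiable if every global optimum of (\ref{eq:detmax}) has the form (\ref{eq:desired}).
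\end{definition}

In every case considered below, $\conv(\bS_g)$ has nonempty interior, so $\bS_g$ and $\bY$ have rank $r$. If $\bY=\bH\bS$, then $\bS$, $\bY$ and $\bS_g$ therefore share one row space. Hence
\begin{equation}
(\bH,\bS)=(\bH_g\bA^{-1},\,\bA\bS_g) \label{eq:param}
\end{equation}
for a unique invertible $\bA\in\R^{r\times r}$. Since $\det(\bS\bS^T)=\det(\bA)^2\det(\bS_g\bS_g^T)$, problem (\ref{eq:detmax}) is equivalent to
\begin{equation}
\underset{\bA\text{ invertible}}{\text{maximize}}\ \ |\det\bA|\quad\text{subject to}\ \ \conv(\bA\bS_g)\subseteq\Pcal. \label{eq:reduced}
\end{equation}

\subsection{Sufficient Scattering and the Tangent Hull}
Let $\Ecal=\bC(\Ball_2)+\bg$, with $\bC$ invertible, be the MVIE of $\Pcal$. The proofs use only that no ellipsoid in $\Pcal$ has larger volume.

\begin{definition}\label{def:ss}
\textit{Sufficiently Scattered Factor}: A matrix $\bS\in\R^{r\times N}$ is sufficiently scattered in $\Pcal$ if
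\begin{itemize}
\item[] (SS.i) $\ \Ecal\subseteq\conv(\bS)\subseteq\Pcal$, and
\item[] (SS.ii) $\conv(\bS)^{*,\bg}\cap\bd(\Ecal^{*,\bg})=\ext(\Pcal^{*,\bg})$.
\end{itemize}
\end{definition}

We call a closed half-space \emph{tangent} if it contains $\Ecal$ and its boundary meets $\Ecal$. We call it a \emph{facet half-space} if it contains $\Pcal$ and its boundary contains a facet of $\Pcal$.

\begin{definition}
\textit{Tangent Hull}: For $\Xcal\subseteq\R^r$, the set $\thull(\Xcal)$ is the intersection of all tangent half-spaces that contain $\Xcal$ (or $\R^r$, if there are none).
\end{definition}

For $\ba\ne\mathbf{0}$, put $\Fcal_\ba=\{\bx\mid\langle\ba,\bx-\bg\rangle\le1\}$. Every closed half-space with $\bg$ in its interior has this form for exactly one $\ba$. We use two textbook facts \cite[Chapter 2]{Ziegler}: $\Pcal$ is the intersection of its facet half-spaces, and $\Fcal_\ba$ is one of them if and only if $\ba\in\ext(\Pcal^{*,\bg})$.

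\begin{lemma}\label{lem:hull}
Condition (SS.ii) holds if and only if the tangent half-spaces containing the columns of $\bS$ are exactly the facet half-spaces. In that case every facet touches $\Ecal$, and
\begin{equation}
\thull(\bS)=\Pcal,\qquad \thull(\Xcal)\subseteq\Pcal\ \text{ for all }\Xcal\subseteq\Pcal. \label{eq:hull}
\end{equation}
\end{lemma}
\begin{proof}
By definition, $\ba\in\conv(\bS)^{*,\bg}$ means that $\Fcal_\ba$ contains the columns of $\bS$. The maximum of $\langle\ba,\bx-\bg\rangle$ over $\Ecal$ is $\|\bC^T\ba\|_2$. Thus $\ba\in\bd(\Ecal^{*,\bg})$ means that this maximum is $1$, i.e., that $\Fcal_\ba$ is tangent. This gives the equivalence. Intersecting the facet half-spaces gives both parts of (\ref{eq:hull}).
\end{proof}

\section{A Special PMF Case: Vertex Inclusion}
\label{sec:special}
To solve (\ref{eq:reduced}), it is enough to pass from the samples to the whole polytope.

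\begin{lemma}\label{lem:volume}
Suppose that $\bA(\Pcal)\subseteq\Pcal$ for every feasible $\bA$ with $|\det\bA|\ge1$. Then the set of global optima of (\ref{eq:reduced}) is $\Gcal(\Pcal)$.
\end{lemma}
\begin{proof}
A proper closed subset of $\Pcal$ has smaller volume than $\Pcal$, so each such $\bA$ lies in $\Gcal(\Pcal)$. Conversely, all members of $\Gcal(\Pcal)$, including the identity, are feasible and have $|\det\bA|=1$.
\end{proof}

If the columns of $\bS_g$ include every vertex of $\Pcal$, then each feasible $\bA$ satisfies
\begin{equation}
\bA(\Pcal)=\bA(\conv(\bS_g))=\conv(\bA\bS_g)\subseteq\Pcal, \label{eq:vertex}
\end{equation}
and Lemma~\ref{lem:volume} applies.

\section{Generalized PMF}
\label{sec:general}
We now repeat (\ref{eq:vertex}) with the tangent hull in place of the convex hull.

\begin{theorem}\label{thm:optima}
If $\bS_g$ is sufficiently scattered in $\Pcal$, then the global optima of (\ref{eq:detmax}) are exactly the pairs $(\bH_g\bA^{-1},\bA\bS_g)$ with $\bA\in\Gcal(\Pcal)$.
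\end{theorem}
\begin{proof}
Let $\bA$ be feasible for (\ref{eq:reduced}), with $|\det\bA|\ge1$. We verify the hypothesis of Lemma~\ref{lem:volume} in two steps.

\underline{The first step:} \textit{We show that $\bA(\Ecal)=\Ecal$.}

By (SS.i), $\bA(\Ecal)\subseteq\conv(\bA\bS_g)\subseteq\Pcal$. Affine changes of coordinates preserve convexity and volume ratios. For this step, choose coordinates in which $\Ecal=\Ball_2$, and rotate them to the principal axes of $\bA(\Ecal)$. The latter becomes $\bLam(\Ball_2)+\bc$, where $\bLam$ is diagonal with entries $\lambda_k>0$ and $\prod_k\lambda_k=|\det\bA|$.

For each $\bu\in\Ball_2$, the midpoint of $\bu$ and $\bLam\bu+\bc$ lies in $\Pcal$. These midpoints fill an ellipsoid with semi-axes $(1+\lambda_k)/2$, so the maximality of $\Ecal$ gives
\begin{equation*}
1\ \ge\ \prod_{k=1}^r\frac{1+\lambda_k}{2}\ \ge\ \prod_{k=1}^r\sqrt{\lambda_k}\ \ge\ 1.
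\end{equation*}
Hence every $\lambda_k$ equals $1$, and $\bA(\Ecal)=\Ecal+\bc$. As $\Pcal$ is bounded, a nonzero $\bc$ would have positive inner product with the outer normal of some facet. That facet touches $\Ecal$ by Lemma~\ref{lem:hull}, so $\Ecal+\bc$ would leave $\Pcal$. Thus $\bc=\mathbf{0}$.

\underline{The second step:} \textit{We show that $\bA(\Pcal)\subseteq\Pcal$.}

Since $\bA$ is invertible and maps $\Ecal$ onto itself, it permutes the tangent half-spaces. It therefore commutes with the tangent hull, and (\ref{eq:hull}) gives
\begin{equation}
\bA(\Pcal)=\bA(\thull(\bS_g))=\thull(\bA\bS_g)\subseteq\Pcal. \label{eq:key}
\end{equation}
Lemma~\ref{lem:volume} and (\ref{eq:param}) complete the proof.
\end{proof}

The characterization in \cite{TE} uses two further definitions.

\begin{definition}
\textit{Identifiable Polytope}: $\Pcal$ is Det-Max identifiable if every model (\ref{eq:model}) with $\bS_g$ sufficiently scattered in $\Pcal$ is Det-Max identifiable.
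\end{definition}

\begin{definition}\label{def:inv}
\textit{Permutation-and/or-Sign-Only Invariance}: A set $\Xcal\subseteq\R^r$ has this property if every matrix $\bA$ with $\bA(\Xcal)=\Xcal$ is a signed permutation.
\end{definition}

\begin{theorem}[{Tatli and Erdogan \cite[Theorem 6]{TE}}]\label{thm:main}
If $\ext(\Pcal)$ is permutation-and/or-sign-only invariant, then $\Pcal$ is Det-Max identifiable. The converse holds whenever identifiability is not vacuous, that is, whenever $\Pcal$ has a sufficiently scattered factor.
\end{theorem}
\begin{proof}
A matrix that maps $\Pcal$ or $\ext(\Pcal)$ onto itself is invertible, since both sets span $\R^r$. Invertible matrices preserve vertices and convex hulls, so such a matrix maps both sets onto themselves. The invariance of $\ext(\Pcal)$ thus says that $\Gcal(\Pcal)$ consists of signed permutations. By Theorem~\ref{thm:optima} and the uniqueness of $\bA$ in (\ref{eq:param}), each sufficiently scattered model is identifiable under exactly this condition. Both directions follow.
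\end{proof}

The proviso in the converse is also used in \cite{TE}, whose proof takes the vertex matrix of $\Pcal$ to be sufficiently scattered. If one counts the vertex matrix as sufficiently scattered by convention, then (\ref{eq:vertex}) extends Theorem~\ref{thm:optima} to it, and the proof above gives the equivalence for every $\Pcal$.

\section{Examples}
\label{sec:examples}
Nothing in this section is needed for the proofs above.

\subsection{Sparse and Antisparse Polytopes}
Theorems 2--5 of \cite{TE}, which have separate proofs there, can be read off from Theorem~\ref{thm:optima}.
\begin{itemize}
\item \textit{Signed cases:} The points $\pm\be_k$ are the vertices of $\Ball_1$ and the facet centroids of $\Ball_\infty$. A linear symmetry of either polytope permutes them, so it is a signed permutation.
\item \textit{Nonnegative cases:} A linear symmetry of $\Ball_1\cap\R^r_+$ or $\Ball_\infty\cap\R^r_+$ fixes the vertex $\mathbf{0}$. It permutes the adjacent vertices $\be_1,\dots,\be_r$, so it is a permutation matrix.
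\end{itemize}

\subsection{The Two Conventions in the ``Only If'' Part}
\label{sec:conventions}
\textit{Existence of a sufficiently scattered factor:} Under Definition~\ref{def:ss}, such a factor exists if and only if every facet touches $\Ecal$, and the vertex matrix is then one. Necessity is part of Lemma~\ref{lem:hull}. For sufficiency, consider a tangent half-space that contains $\Pcal$. Its contact point lies on a facet, and $\Ecal$ has only one supporting hyperplane there. It is therefore a facet half-space, and Lemma~\ref{lem:hull} gives (SS.ii) for the vertex matrix.

This condition can fail. Consider the pentagon
\begin{equation*}
\Pcal=\{\bx\in\R^2 \mid |x_1-x_2|\le1,\ |x_2|\le1,\ x_1\le 3/2\}.
\end{equation*}
In the coordinates $(z_1,z_2)=(x_1-x_2,x_2)$, it is the square $\Ball_\infty$ with one corner cut off along $z_1+z_2=3/2$. The MVIE of the square is the unit disc, by Hadamard's inequality. Since $\sqrt2<3/2$, this disc is also the MVIE of the pentagon, and it misses the fifth edge. So $\Pcal$ has no sufficiently scattered factor and is vacuously identifiable. Yet exchanging $z_1$ and $z_2$ gives the symmetry $(x_1,x_2)\mapsto(x_1,x_1-x_2)$, which is not a signed permutation. The proviso in Theorem~\ref{thm:main} thus cannot be removed.

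\textit{The scaling ambiguity:} The problem statement in \cite[Section II-A]{TE} allows any nonsingular diagonal $\bD$ in (\ref{eq:desired}). The ``if'' part of Theorem~\ref{thm:main} then holds a fortiori. The converse holds too, with the same proof, if Definition~\ref{def:inv} allows the same matrices $\bD\bPi$.

The two classes must match. The linear symmetries of $[-1,1]\times[-2,2]$ permute its edge midpoints $\pm\be_1,\pm2\be_2$, so all have the form $\bD\bPi$ with $\bD$ nonsingular and diagonal. By Theorem~\ref{thm:optima}, this rectangle is identifiable in the wider sense. However, its symmetry $(x_1,x_2)\mapsto(x_2/2,2x_1)$ is not a signed permutation.

\section{Conclusion}
\label{sec:conclusion}
Sufficiently scattered samples generate the polytope under the tangent hull, just as the vertices generate it under the convex hull. Averaging two ellipsoids shows that an optimal transformation commutes with the tangent hull. The characterization of identifiable polytopes then follows from the same argument as in the vertex inclusion case.

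\end{document}
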